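\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\abstractname}{Summary}

\begin{document}

\title{Minimax Regret of Estimating Individualized Combination Therapies through Black-Box Minimization of Weighted Hamming Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $K$ treatments there are $2^K$ combination therapies, and the outcome weighted Hamming loss replaces the choice among them by $K$ binary decisions. Its known guarantees need special conditions, such as small treatment interactions. We determine what this approach can achieve under any interaction model, for bounded outcomes in a randomized trial. We consider all procedures that reach a class of decision rules only through exact minimization of weighted Hamming losses, with freely and adaptively chosen weights. Their minimax regret, over classes of a given Rademacher complexity, is given by a finite-dimensional variational formula. With $n$ patients and a computing budget $Q\ge2K(n+1)^3$, the formula has the correct leading constant, up to an additive $1/Q$, once the complexity is much larger than $\sqrt{(\log Q)/n}$. For a closed convex cone of outcome profiles with unrestricted main effects, three properties are equivalent: the limiting regret is zero, some loss with $K$ outputs and a convex risk is Fisher consistent, and one subdivision of the treatment cube makes every profile concave. Synergistic interactions of any size and order qualify, and an adaptive trial of size polynomial in $K$ then suffices. We also find the limiting regret of Hamming losses of each order $\tau$. For interactions bounded by $\delta$ and $\tau<K$, it is of order $\min\{1,\delta\sqrt{K/\tau}\}$.
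\end{abstract}

\section{Introduction}\label{sec:intro}

Precision medicine seeks a rule that assigns to each patient the treatment with the best expected outcome. Outcome weighted learning \cite{Zhao} estimates such a rule by weighted classification. In chronic diseases patients often take several drugs together, so the decision is a subset of $K$ treatments. A classifier with one class for each of the $2^K$ subsets soon becomes impractical.

Liang, Ye and Fu \cite{LYF} proposed to train a network with $K$ outputs under an outcome weighted Hamming loss. They proved Fisher consistency when every interaction is smaller than half of the smallest single-treatment effect. They also introduced Hamming losses of order $\tau$, expecting a larger $\tau$ to tolerate more interaction, and they named large interactions as a limitation of their method. Later work gave up the Hamming loss for this reason \cite{Xu}.

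It has remained unclear where the limitation comes from. It could be caused by the particular weights, in which case better weights would remove it. It could also be inherent in learning one treatment at a time. To separate the two, we study all procedures that use a class of rules only through a routine that minimizes weighted Hamming losses over it. A procedure may call the routine many times, choose the weights as it likes, and combine the answers in any way.

Our main result gives the minimax regret of these procedures for every interaction model with bounded outcomes. The worst case is over populations and over classes of a given complexity. The answer balances two quantities: how much an individualized rule gains over the best fixed combination, and how much the data reveal about each of its $K$ decisions taken alone. When a rule can gain although no single decision is revealed, the minimax regret stays positive as the trial grows, unless the routine is called a very large number of times.

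The formula shows that the deciding feature is the shape of the interactions. Synergistic interactions, however large, leave no limiting regret. Interactions of unknown sign, however small, leave some. Under arbitrary antagonistic interactions one half of the best value can be guaranteed in the limit, and for large $K$ losses of order $\tau=o(K)$ cannot guarantee a larger constant fraction.

Section~\ref{sec:review} reviews related work. Section~\ref{sec:method} defines the procedures and the formula. Section~\ref{sec:alg} gives an algorithm that attains the formula. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Review}\label{sec:review}

Let $X$ denote the covariates, $A\in\cA=\{-1,1\}^K$ the assigned combination, $\pi_a$ the probability of assigning $a$, and $R$ the outcome. A rule $D$ maps covariates to $\cA$. The loss of order $\tau$ in \cite{LYF} is
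\begin{equation}\label{eq:Ltau}
L_\tau(a,d)=1-\binom{K}{\tau}^{-1}\sum_{|S|=\tau}\ \prod_{k\in S}1\{a_k=d_k\},
\end{equation}
and the outcome weighted risk is $E[(R/\pi_A)L_\tau(A,D(X))]$. The case $\tau=1$ is the Hamming loss and $\tau=K$ is the 0-1 loss. These two losses target different predictions in general \cite{Demb}. Xu et al.\ \cite{Xu} obtain Fisher consistency under all interactions with a non-convex surrogate that couples the $K$ outputs. Ramaswamy and Agarwal \cite{RA} bound from below the number of outputs of a consistent convex surrogate, and we use their subspace argument in Theorem~\ref{thm:cone}.

Minimax duality between regret and information underlies exploration by optimization \cite{LG}, the decision-estimation coefficient \cite{FRSS}, and a recent modulus for offline bandits \cite{DEM}. Those theories do not restrict access to the class of rules. In another line of work, a nonlinear objective is reduced to online linear optimization when it admits a suitable linearization \cite{PA,FL}. Lemma~\ref{lem:dual} produces a linearization by duality, and our lower bounds show that in our setting no procedure does essentially better than the best linearization. The online step of our algorithm is the random playout forecaster of Cesa-Bianchi and Shamir \cite{CS}; random playout was used for contextual bandits in \cite{RS}. Lower bounds for learning with an optimization oracle appear in \cite{HK}. Hiding a planted solution by matching low-order marginals is familiar from \cite{FPV}.

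Several tools for the special models are also known. Supermodular functions have concave Lov\'asz extensions \cite{Lov}, and these have been used for online learning without covariates \cite{HazanKale}. For non-negative submodular functions, the factor $1/2$ is attained by the double greedy algorithm \cite{BFNS}, also online \cite{RW}, and is optimal for subexponentially many value queries \cite{FMV}. Uniform errors in a linear model can be amplified by the square root of the dimension \cite{LSW}.

To our knowledge, this literature leaves three questions open.
\begin{enumerate}
\item What is the best regret attainable through Hamming losses under a given interaction model?
\item For which models are $K$ separate decisions sufficient?
\item How much is gained by raising the order $\tau$?
\end{enumerate}

\section{Method}\label{sec:method}

\subsection{Interaction models and regret}

We observe $n$ independent copies $(X_i,A_i,R_i)$ of $(X,A,R)$, with $R\in[0,1]$ and $X$ in a Euclidean space. Unless the trial is called adaptive, $A$ is independent of $X$ and the probabilities $\pi_a>0$ are known. In an \emph{adaptive} trial, each assignment may depend on the covariates and on everything observed or computed earlier.

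The \emph{profile} of a patient with covariates $x$ is the function $\mu_x(a)=E[R\mid A=a,X=x]$. An \emph{interaction model} is any non-empty compact set $\cM\subset[0,1]^{\cA}$. We assume that $\mu_x\in\cM$ for all $x$, with no restriction on how the profile varies with $x$. For a distribution $q$ on $\cA$, write $\mu(q)=\sum_aq(a)\mu(a)$.

Let $\chi_S(a)=\prod_{k\in S}a_k$. A function on $\cA$ has \emph{order} at most $d$ if it is a linear combination of the $\chi_S$ with $|S|\le d$. It is \emph{additive} if its order is at most one. A profile is \emph{synergistic} (supermodular) if
\[
\mu(a\vee b)+\mu(a\wedge b)\ge\mu(a)+\mu(b)\qquad\text{for all }a,b\in\cA,
\]
which means that adding one treatment never lowers the effect of another. It is \emph{antagonistic} (submodular) if the reverse inequality always holds. In both cases a treatment may be beneficial or harmful.

Let $\Pi$ be a class of rules, such as the sign patterns of a network with $K$ outputs. We assume that suprema over $\Pi$ are measurable. A procedure receives the trial and the covariates $X_{\rm new}$ of a new patient, and returns a possibly randomized recommendation $\hat A$. With $V(D)=E\mu_X(D(X))$ and $0<\alpha\le1$, put
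\[
\Reg_\alpha=\alpha\sup_{D\in\Pi}V(D)-E\mu_{X_{\rm new}}(\hat A).
\]
The \emph{regret} is $\Reg_1$. Write $N=n+1$. We measure the class by the average Rademacher complexity of its outputs,
\[
\rho(\Pi)=\frac1K\sum_{k=1}^KE\max_{D\in\Pi}\frac1N\sum_{i=1}^Ne_iD_k(X_i),
\]
where the $e_i$ are independent fair signs and the $X_i$ are independent copies of $X$. If every output has Vapnik--Chervonenkis (VC) dimension at most $v$, then $\rho(\Pi)=O(\sqrt{v/n})$.

\subsection{Procedures based on Hamming losses}

In a \emph{fit of order $\tau$}, the procedure lists covariate values $x_1,\dots,x_m$ and functions $y_1,\dots,y_m$ on $\cA$ of order at most $\tau$. It receives $D(x_1),\dots,D(x_m)$ for some $D\in\Pi$ that maximizes the \emph{score} $\sum_iy_i(D(x_i))$. The listed values need not come from the trial.

This is the same as minimizing a weighted loss $L_\tau$ in which each covariate value may be entered with several labels. Indeed, \eqref{eq:Ltau} equals a constant minus $\sum_{1\le|S|\le\tau}c_{|S|}\chi_S(a)\chi_S(d)$, with all $c_{|S|}>0$. Hence, up to additive constants, the sums $\sum_aw(a)L_\tau(a,\cdot)$ with $w\ge0$ are exactly the functions of order at most $\tau$.

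A \emph{procedure of order $\tau$ with budget $Q$} knows $\cM$, $\pi$ and a bound on the complexity of $\Pi$. It has no other access to $\Pi$ than fits of order $\tau$, and on every run its fits list at most $Q$ covariate values in total. All other computation is free. Minimizing the empirical outcome weighted Hamming loss of \cite{LYF} takes one fit of order one. Define
\[
\Reg^*(n,Q,\rho)=\inf\ \sup\ \Reg_1 .
\]
The infimum is over procedures of order one with budget $Q$. The supremum is over populations obeying $\cM$, classes with $\rho(\Pi)\le\rho$, and ways of breaking ties in the fits.

\subsection{Gain and visibility}

A \emph{scenario} is a finitely supported random pair $(\mu,Z)\in\cM\times\cA$ together with a fixed centre $p\in[-1,1]^K$. One may think of $\mu$ as the profile of a random patient and of $Z$ as the combination that some rule gives to this patient. Draw $A\sim\pi$ independently, and then $R\sim{\rm Bernoulli}(\mu(A))$. The \emph{gain} and the \emph{visibility} of the scenario are
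\[
G=E\mu(Z)-\max_aE\mu(a),\qquad I=\frac1K\sum_{k=1}^KE\bigl|E[Z_k\mid A,R]-p_k\bigr| .
\]
The gain is the advantage over the best fixed combination. The visibility measures how much one observation says about the decisions $Z_k$, one at a time. Define
\begin{equation}\label{eq:Omega}
\Phi(B)=\max_{\rm scenarios}(G-BI),\qquad\Omega(\rho)=\inf_{B\ge0}\{\Phi(B)+B\rho\}.
\end{equation}
These functions depend only on $\cM$ and $\pi$.

A pair $(\mu,Z)$ is \emph{invisible at order $\tau$} if $\Cov(\chi_S(Z),\mu(a))=0$ for all $a\in\cA$ and all $|S|\le\tau$. Put
\begin{equation}\label{eq:Gamma}
\Gamma_{\tau,\alpha}=\max\bigl\{\alpha E\mu(Z)-\max_aE\mu(a):\ (\mu,Z)\text{ invisible at order }\tau\bigr\},\qquad\Gamma_\tau=\Gamma_{\tau,1}.
\end{equation}
The proof of Lemma~\ref{lem:dual} shows that these maxima are over compact sets of finite dimension.

\section{Algorithm}\label{sec:alg}

\subsection{Choice of the weights}

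The weights come from the dual of \eqref{eq:Omega}. Write $E_\mu$ for expectation over $A\sim\pi$ and $R\sim{\rm Bernoulli}(\mu(A))$ with $\mu$ fixed.

\begin{lemma}[Duality]\label{lem:dual}
(a) For $\rho\ge0$, $\Omega(\rho)$ is the maximum of $\sum_j\omega_jG_j$ over finite lists of scenarios and probability weights $\omega_j$ with $\sum_j\omega_jI_j\le\rho$. It is concave and non-decreasing, takes values in $[0,1]$, and satisfies $\Omega(0)=\Gamma_1$.

(b) Fix $B\ge0$. For every $p\in[-1,1]^K$ there are a distribution $q_p$ on $\cA$ and functions $g_{p,k}:\cA\times\{0,1\}\to[-1,1]$ such that, for all $\mu\in\cM$ and $z\in\cA$,
\begin{equation}\label{eq:lin}
\mu(z)-\mu(q_p)\le\Phi(B)+\frac BK\sum_{k=1}^K(z_k-p_k)\,E_\mu g_{p,k}(A,R).
\end{equation}
\end{lemma}

\subsection{Sequential reweighting}

Choose $B$ to minimize $\Phi(B)+B(\rho+N^{-1/2})$, and proceed as follows.
\begin{enumerate}
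\item Replace each $R_i$ by a Bernoulli variable with mean $R_i$. Draw $T$ uniformly from $\{1,\dots,N\}$. Insert the new patient at position $T$ among the trial patients, and renumber.
\item For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item For each $k$, draw fair signs $e_{t+1},\dots,e_N$ and use two fits to compute
\[
W^{\pm}=\max_{D\in\Pi}\Bigl\{\sum_{s<t}w_{sk}D_k(X_s)\pm D_k(X_t)+\sum_{s>t}e_sD_k(X_s)\Bigr\}.
\]
Let $\hat p_{tk}\in[-1,1]$ be the average of $(W^+-W^-)/2$ over $N$ independent draws.
\item If $t<T$, set $w_{tk}=g_{\hat p_t,k}(A_t,R_t)$ for each $k$.
\end{enumerate}
\item Draw $\hat A$ from $q_{\hat p_T}$.
\end{enumerate}
The budget used is at most $2KN^3$. The trial itself is not adaptive. Only the weights given to its recorded outcomes are chosen sequentially.

\section{Theoretical result}\label{sec:theory}

\subsection{Minimax regret of Hamming losses}

Our main theorem holds for every $K$, every interaction model and every $\pi$.

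\begin{theorem}[Minimax regret at order one]\label{thm:main}
Let $Q\ge2K(n+1)^3$ be an integer, let $\epsilon_n=6\sqrt{(\log Q)/n}$, and let $\rho\ge\epsilon_n$. Then
\[
\Omega(\rho-\epsilon_n)-\frac1Q\ \le\ \Reg^*(n,Q,\rho)\ \le\ \Omega(\rho+\epsilon_n).
\]
The algorithm of Section~\ref{sec:alg} satisfies the upper bound. In particular,
\[
\bigl|\Reg^*(n,Q,\rho)-\Omega(\rho)\bigr|\le\frac{\epsilon_n}{\rho}\,\Omega(\rho)+\frac1Q .
\]
\end{theorem}

The error terms depend on $K$ only through the budget. The bounds also show that raising the budget from $2KN^3$ to $\exp\{o(n\rho^2)\}$ leaves the leading term unchanged.

For example, take the additive model and uniform $\pi$. The slopes of $\mu$ are $E_\mu[(R-\frac12)A_k]$, so $G\le\sum_kE[(Z_k-p_k)(R-\frac12)A_k]\le KI/2$. Equality holds, with $I=1/K$, for uniform $Z$, $p=0$ and $\mu(a)=\frac12+\sum_kZ_ka_k/(2K)$. Thus $\Omega(\rho)=K\rho/2$ for $\rho\le1/K$.

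For higher orders we identify the limit of the regret. The lower bound now covers adaptive trials and uses a small finite class.

\begin{theorem}[Limiting regret at order $\tau$]\label{thm:floor}
Fix $K$, $\cM$, $\pi$, $1\le\tau\le K$ and $0<\alpha\le1$.

(a) Let $v_n=o(n)$. There are procedures of order $\tau$ with budget $O(n^3)$ such that $\Reg_\alpha\le\Gamma_{\tau,\alpha}+o(1)$, uniformly over populations and over classes whose outputs have VC dimension at most $v_n$.

(b) There is a constant $C=C(K,\cM,\tau,\alpha)$ with the following property. For every $n$, every integer $Q\ge2$ and every procedure of order $\tau$ with budget $Q$, even one that runs an adaptive trial, there are a population, a class with $|\Pi|\le Q^C$ and a way of breaking ties for which $\Reg_\alpha\ge\Gamma_{\tau,\alpha}-3/Q$.
\end{theorem}

For the class in (b), minimizing the outcome weighted 0-1 loss has regret $O(\sqrt{(\log Q)/n})$, by Hoeffding's inequality. So when $\log Q=o(n)$, the limit $\Gamma_\tau$ is caused by the order of the loss and not by a lack of data.

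\subsection{Fisher consistency with $K$ outputs}

Assumptions about the signs or the orders of interactions describe convex cones of profiles. For such models we can say exactly when the limiting regret vanishes.

\begin{theorem}[Characterization of consistency]\label{thm:cone}
Let $\cC\subset\mathbb{R}^{\cA}$ be a closed convex cone that contains all additive functions, and let $\cM=\cC\cap[0,1]^{\cA}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma_1=0$.
\item[(ii)] There is a family $\Sigma$ of subsets of $\cA$, each containing $K+1$ affinely independent points, whose convex hulls cover $[-1,1]^K$, with the following property. For every $\mu\in\cC$ and $\sigma\in\Sigma$, some additive function equals $\mu$ on $\sigma$ and is at least $\mu$ on $\cA$.
\item[(iii)] There are a convex set $U\subset\mathbb{R}^K$, a real loss $\ell(A,R,u)$ and a map $\psi:U\to\cA$ with the following property. For every $\mu\in\cM$, the risk $E_\mu\ell(A,R,u)$ is convex in $u\in U$ and has a minimizer, and $\psi$ maps every minimizer to a maximizer of $\mu$.
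\end{enumerate}
\end{theorem}

Condition (ii) says that one subdivision of the cube gives every profile a concave piecewise linear interpolation; see \cite{DRS} for such subdivisions. In (iii) it is the risk that is convex. The loss of a single observation need not be.

\begin{corollary}[Synergy and signed pairs]\label{cor}
(a) The cone of synergistic profiles satisfies these conditions, and no strictly larger closed convex cone does.

(b) Given a graph on the treatments with edge signs $s_{jk}=\pm1$, let $\cC$ consist of the additive functions plus $\sum_{\{j,k\}}\theta_{jk}s_{jk}a_ja_k$, where the sum is over edges and $\theta_{jk}\ge0$. Then $\Gamma_1=0$ if and only if every cycle has an even number of negative edges. A cycle of length $l$ with an odd number of them gives $\Gamma_1\ge1/l$.
\end{corollary}

The reweighting is needed in (a). The profile with values $0.8,\,0.5,\,0,\,1$ at $(-1,-1)$, $(1,-1)$, $(-1,1)$, $(1,1)$ is synergistic, but the Hamming loss with weights $R/\pi_A$ selects $(1,-1)$.

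The conditions of Theorem~\ref{thm:cone} also keep the required number of patients polynomial in $K$, provided that the trial is adaptive. For synergy of bounded order, an ordinary trial is enough.

\begin{theorem}[Dependence on the number of treatments]\label{thm:poly}
(a) Suppose that the conditions of Theorem~\ref{thm:cone} hold, that every output has VC dimension at most $v\ge1$, and that $0<\epsilon<1$. An adaptive trial with at most $CK^4v/\epsilon^7$ patients and $CK^2/\epsilon^3$ fits of order one attains regret at most $\epsilon$. Here $C$ is an absolute constant.

(b) Let $K,d\ge2$, let $\pi$ be uniform, and let $\cM$ consist of all synergistic profiles in $[0,1]^{\cA}$ of order at most $d$. There is $c_d>0$, depending only on $d$, such that for all $\rho\ge0$,
\[
c_d\min\{1,K^{(d+1)/2}\rho\}\le\Omega(\rho)\le e^d\min\{1,K^{(d+1)/2}\rho\}.
\]
\end{theorem}

\subsection{Hamming losses of higher order}

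Finally, we measure the benefit of a larger $\tau$ in two models with $\Gamma_1>0$.

\begin{theorem}[Bounded and antagonistic interactions]\label{thm:tau}
(a) Let $\cM$ consist of all profiles in $[0,1]^{\cA}$ within $\delta$ of an additive function in supremum norm. For $1\le\tau<K$,
\[
\min\Bigl\{\frac{\delta}{10}\sqrt{\frac K\tau},\ \frac16\Bigr\}\le\Gamma_\tau\le6\delta\sqrt{\frac K\tau}.
\]

(b) Let $\cM$ consist of all antagonistic profiles in $[0,1]^{\cA}$. Then $\Gamma_{1,1/2}=0$. For every $\alpha\in(1/2,1]$ there are $c>0$ and $K_0$ such that $\Gamma_{\tau,\alpha}\ge(\alpha-1/2)/2$ whenever $K\ge K_0$ and $1\le\tau\le cK$.
\end{theorem}

Part (a) confirms the expectation in \cite{LYF} that higher orders tolerate more interaction, when the weights are chosen well, and gives the rate. Part (b) shows that the expectation fails for general antagonism until $\tau$ is proportional to $K$.

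\section{Conclusions and discussions}\label{sec:disc}

We have determined the minimax regret of learning combination therapies through weighted Hamming losses, and its limit for losses of every order. Among closed convex cones with unrestricted main effects, this approach is consistent exactly when a $K$-output loss with a convex risk can be Fisher consistent. The synergistic profiles form a maximal cone with this property.

The scope of the results has several limits. The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:floor} concern black-box access and worst-case classes. They do not rule out a method that exploits the form of a particular network. The upper bounds assume exact fits, and solving \eqref{eq:lin} may take time exponential in $K$ for a general model. The complexity $\rho(\Pi)$ treats the outputs separately and does not measure a gain from shared layers. For $\tau\ge2$ we obtain the limit of the regret, but not a matching finite-sample formula. We have not studied estimated propensity scores or numerical performance.

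\appendix
\section{Proof of Theorems}

We use Hoeffding's inequality, Sauer's lemma, and the minimax theorem for a bi-affine function on two finite-dimensional convex sets, one of which is compact. We use Massart's bound: a set of $J$ sign vectors of length $N$ has Rademacher complexity at most $\sqrt{2(\log J)/N}$. We also use the fact that a function $f$ of order at most $d$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_2\le e^d\|f\|_1
\end{equation}
under the uniform distribution on $\cA$ \cite[Theorem 9.22]{OD}.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $P_\mu(a,r)=\pi_a\mu(a)^r\{1-\mu(a)\}^{1-r}$, which is affine in $\mu$. Then
\[
I=\frac1K\sum_k\sum_{a,r}\bigl|E[(Z_k-p_k)P_\mu(a,r)]\bigr| .
\]
So $G$ and $I$ are continuous functions of $p$ and of $\lambda=\bigl(P(Z=z),\,E[\mu1\{Z=z\}]\bigr)_{z\in\cA}$. The same holds for the objective and the constraints in \eqref{eq:Gamma}. The possible $\lambda$ form the convex hull $\Lambda$ of a compact set, so $\Lambda$ is compact and convex.

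The set of pairs $(I,G)$ is therefore compact. It contains $(0,0)$: take a fixed $\mu$ and let $Z=p$ maximize it. Apply the minimax theorem to $G-B(I-\rho)$, with $(I,G)$ in the convex hull of this set and $B\ge0$. This gives the representation in (a), and with it the concavity, the monotonicity and the range. Since all $\pi_a>0$, we have $I=0$ exactly when $p=EZ$ and the pair is invisible at order one. Hence $\Omega(0)=\Gamma_1$.

For (b), fix $p$ and consider
\[
E\Bigl[\mu(Z)-\mu(q)-\frac BK\sum_k(Z_k-p_k)g_k(A,R)\Bigr].
\]
It is affine in $\lambda$ and affine in $(q,g)$. Its minimum over distributions $q$ and functions $|g_k|\le1$ is $G-BI\le\Phi(B)$. By the minimax theorem, one choice of $(q,g)$ makes it at most $\Phi(B)$ for every $\lambda\in\Lambda$. Point masses give \eqref{eq:lin}.
\end{proof}

The two lower bounds share the following lemma.

\begin{lemma}\label{lem:exch}
Let $\cG_0,\dots,\cG_J$ be exchangeable random non-empty subsets of a finite set. A deterministic algorithm adaptively submits at most $Q$ score functions. For each one it receives a maximizer over $\cG_1\cup\dots\cup\cG_J$, with ties broken by a fixed order. The probability that some member of $\cG_0$ strictly beats the returned element on some submitted score is at most $Q/(J+1)$.
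\end{lemma}

\begin{proof}
Let $E_j$ be the same event with $\cG_j$ left out in place of $\cG_0$. Consider the run on the union of all $J+1$ sets. Suppose that it never returns an element belonging only to $\cG_j$. Then it coincides with the run without $\cG_j$, and $E_j$ fails. Since this run returns at most $Q$ elements, at most $Q$ of the events $E_j$ occur. They all have the same probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Consider a hypothetical run of step 2 on $N$ trial patients, with weights computed for all $t\le N$. The output $\hat p_t$ does not use $(A_s,R_s)$ for $s\ge t$. Since $T$ is uniform and the covariates are independent and identically distributed,
\[
E\mu_{X_{\rm new}}(\hat A)=\frac1N\sum_{t=1}^NE\mu_{X_t}(q_{\hat p_t}).
\]
Fix $k$ and the covariates. Following \cite{CS}, define
\[
U_t(w_1,\dots,w_t)=E_e\max_{D\in\Pi}\Bigl\{\sum_{s\le t}w_sD_k(X_s)+\sum_{s>t}e_sD_k(X_s)\Bigr\},
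\]
and evaluate it along the weights $w_s=w_{sk}$. Let $p_{tk}=\{U_t(w_{<t},1)-U_t(w_{<t},-1)\}/2$. The function $U_t$ is convex in $w_t$, and the average of its values at $w_t=\pm1$ is $U_{t-1}$. Hence $U_t\le U_{t-1}+w_tp_{tk}$ for $|w_t|\le1$. Summing over $t$ gives, for every $D\in\Pi$,
\[
\sum_tw_{tk}\{D_k(X_t)-p_{tk}\}\le U_0 .
\]
The average over $k$ of $EU_0$ is $N\rho(\Pi)$. Also, $\hat p_{tk}$ is an average of $N$ conditionally independent variables in $[-1,1]$ with mean $p_{tk}$, so $E|\hat p_{tk}-p_{tk}|\le N^{-1/2}$.

Given the covariates and $\hat p_t$, the pair $(A_t,R_t)$ has distribution $P_{\mu_{X_t}}$. Apply \eqref{eq:lin} with $\mu=\mu_{X_t}$, $z=D(X_t)$ and $p=\hat p_t$, and average over $t$:
\begin{align*}
V(D)-E\mu_{X_{\rm new}}(\hat A)&\le\Phi(B)+\frac{B}{KN}\sum_{k,t}E\bigl[w_{tk}\{D_k(X_t)-\hat p_{tk}\}\bigr]\\
&\le\Phi(B)+B(\rho+N^{-1/2}).
\end{align*}
By the choice of $B$, this equals $\Omega(\rho+N^{-1/2})\le\Omega(\rho+\epsilon_n)$.

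\emph{Lower bound.} Fix a procedure. We construct a random instance that contains a good rule, each output of which is hidden among many useless ones.

\emph{Step 1: the instance.} Lemma~\ref{lem:dual}(a) gives scenarios and weights $\omega_j$ with average visibility at most $\rho-\epsilon_n$ and average gain $\Omega(\rho-\epsilon_n)$. Let $H$ be a random index with these weights, let $(\mu,Z)$ be drawn from scenario $H$, and let $p(H)$ be its centre. Put
\[
c_k=E\bigl|E[Z_k\mid H,A,R]-p_k(H)\bigr|,\qquad s_k=\bigl\lfloor nc_k/2+\sqrt{n\log Q}\bigr\rfloor+1,\qquad J=Q^3-1 .
\]
Then $K^{-1}\sum_kc_k\le\rho-\epsilon_n$.

Take a set $\mathcal X$ of $L'$ covariate values and a uniformly random subset $\mathcal X_0$ of size $L$. We will take $L$ large and then $L'$ larger. All rules equal $(1,\dots,1)$ outside $\mathcal X$. For each $x\in\mathcal X$ draw an independent copy $(H_x,\mu_x,Z_x)$ of $(H,\mu,Z)$. In the population, $X$ is uniform on $\mathcal X_0$ and the outcomes are Bernoulli with profile $\mu_x$.

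Given all $H_x$, draw functions $h^0_k,\dots,h^J_k:\mathcal X\to\{-1,1\}$ for each $k$. All their values are independent, and $h_k^j(x)$ has mean $p_k(H_x)$. The planted rule is $D^*_k(x)=Z_{xk}$ on $\mathcal X_0$ and $D^*_k(x)=h_k^0(x)$ on the rest of $\mathcal X$. Let $\Pi^0_k$ consist of the functions that differ from one of $h^1_k,\dots,h^J_k$ at no more than $s_k$ points of $\mathcal X$. Put
\[
\Pi^0=\prod_k\Pi^0_k,\qquad\Pi=\prod_k\bigl(\Pi^0_k\cup\{D_k^*\}\bigr).
\]
A fit of order one over a product class splits into $K$ maximizations. In the $k$th, return $D^*_k$ only if it is strictly better than all of $\Pi^0_k$, and otherwise use a fixed order.

\emph{Step 2: the complexity.} Let $\mathcal E$ be the event that the $N$ sampled covariates are distinct, so that $P(\mathcal E^c)\le N^2/L$. On distinct points, changing $s_k$ values changes a Rademacher sum by at most $2s_k$. By Massart's bound, every realization of the instance satisfies
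\begin{align*}
\rho(\Pi)&\le\sqrt{\frac{6\log Q}{N}}+\frac1K\sum_k\frac{2s_k}N+\frac{N^2}L\\
&\le\rho-\epsilon_n+(\sqrt6+2)\sqrt{\frac{\log Q}n}+\frac2N+\frac{N^2}L .
\end{align*}
Since $2/N\le n^{-1/2}$ and $\log Q\ge1$, this is at most $\rho$ for large $L$.

\emph{Step 3: a reference run.} Run the procedure with the same data and internal randomness, but with the class $\Pi^0$. Call this the reference run. On $\mathcal E$, the profile $\mu_{X_{\rm new}}$ is independent of this run given $H_{X_{\rm new}}$. So, given $\mathcal E$, the recommendation of the reference run has expected outcome at most $E\max_aE[\mu(a)\mid H]$. On the other hand, $EV(D^*)=E\mu(Z)$. The difference is $\Omega(\rho-\epsilon_n)$. It remains to bound the probability that the actual run differs from the reference run. We condition on $\mathcal E$ from now on.

\emph{Step 4: an output independent of the data.} Fix $k$. At each trial covariate $x=X_i$, randomly flip $Z_{xk}$ to obtain a sign $\tilde h_k(x)$ whose mean given $(H_x,A_i,R_i)$ is $p_k(H_x)$. This can be done with conditional flip probability $|E[Z_{xk}\mid H_x,A_i,R_i]-p_k(H_x)|/2$. At all other points put $\tilde h_k=h_k^0$. The number of flips is binomial with parameters $n$ and $c_k/2$. By Hoeffding's inequality it exceeds $s_k-1$ with probability at most $Q^{-2}$.

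Condition on all $H_x$, the trial data, $X_{\rm new}$, the internal randomness, and the classes $\Pi^0_{k'}$ for $k'\ne k$. Then $\tilde h_k,h^1_k,\dots,h^J_k$ are independent and identically distributed. Apply Lemma~\ref{lem:exch} to their Hamming balls of radius $s_k$. Except with probability $Q^{-2}$, no function in the ball around $\tilde h_k$ strictly beats $\Pi^0_k$ in any fit of the reference run.

\emph{Step 5: the runs agree.} Given the sampled covariates, the reference run is independent of which other points belong to $\mathcal X_0$. So it lists one of these points with probability at most $QL/(L'-N)$. Suppose that it does not, and that neither exceptional event of Step 4 occurs for any $k$. Among the listed points, $D_k^*$ then differs from $\tilde h_k$ only at the flips and possibly at $X_{\rm new}$. Hence it has the same scores as a function in the ball around $\tilde h_k$, and it is never returned. The two runs then coincide.

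The total exceptional probability, including that of $\mathcal E^c$, is at most
\[
\frac{N^2}{L}+\frac{QL}{L'-N}+\frac{2K}{Q^2}.
\]
Since $Q\ge16K$, this is at most $1/Q$ for suitable $L$ and $L'$. Outcomes lie in $[0,1]$, so the regret averaged over instances is at least $\Omega(\rho-\epsilon_n)-1/Q$. Some instance attains this average.

Finally, $\Omega$ is concave and non-negative. Therefore $\Omega(\rho-\epsilon_n)\ge(1-\epsilon_n/\rho)\Omega(\rho)$ and $\Omega(\rho+\epsilon_n)\le(1+\epsilon_n/\rho)\Omega(\rho)$, which gives the last claim.
\end{proof}

A fit of higher order does not split over the outputs. The next lemma replaces the coupling in Step 4.

\begin{lemma}\label{lem:tail}
Let $q$ be a finitely supported distribution whose positive masses are at least $\kappa$. For $x$ in a finite set, let $y_x$ be real functions and let the $Z_x$ be independent with distribution $q$. Let the $Z'_x$ be independent, take values in the support of $q$, and satisfy $Ey_x(Z'_x)=Ey_x(Z_x)$. For every real $u$ and every integer $s\ge1$,
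\[
P\Bigl(\sum_xy_x(Z'_x)>u\Bigr)\le\Bigl\{e^{s/\kappa}P\Bigl(\sum_xy_x(Z_x)>u\Bigr)\Bigr\}^{1/2}+e^{-s\kappa^2/2}.
\]
\end{lemma}

\begin{proof}
Let $d_x$ be the range of $y_x$ on the support of $q$. Terms with $d_x=0$ can be absorbed in $u$. If at most $s$ terms remain, then $\sum_xy_x(Z_x)$ attains its maximum with probability at least $\kappa^s\ge e^{-s/\kappa}$. So either the left side is zero or the right side is at least one.

Otherwise choose $b>0$ such that $\theta_x=\min(1,d_x/b)$ satisfies $\sum_x\theta_x^2=s$. Independently of everything else, let $Z^*_x$ be a maximizer of $y_x$ on the support with probability $\theta_x$, and a draw from $q$ otherwise. Its likelihood ratio with respect to $q$ has second moment at most $1+\theta_x^2/\kappa$. By the Cauchy--Schwarz inequality, $P(\sum_xy_x(Z^*_x)>u)$ is at most the first term on the right.

Let $W_x=y_x(Z^*_x)-y_x(Z'_x)$. If $d_x>b$, then $\theta_x=1$ and $W_x\ge0$. Hence $\sum_xW_x\ge\sum_x(b\theta_x/d_x)W_x$. The terms of the last sum are independent and bounded in absolute value by $b\theta_x$. Their means are at least $b\kappa\theta_x^2$, because the maximum of $y_x$ exceeds its mean under $q$ by at least $\kappa d_x$. Hoeffding's inequality gives $P(\sum_xW_x<0)\le e^{-s\kappa^2/2}$.
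\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(a) In the definitions of $G$, $I$ and $\Phi$, in Lemma~\ref{lem:dual}(b) and in the algorithm, replace the $K$ coordinates $z_k$ by the features $\chi_S(z)$ with $1\le|S|\le\tau$. Give each feature its own centre in $[-1,1]$, and replace $\mu(z)$ by $\alpha\mu(z)$. The required fits have order $\tau$, and the budget is $O(n^3)$. The proofs of \eqref{eq:lin} and of the upper bound above apply unchanged. They give $\Reg_\alpha\le\Phi(B)+B(\rho_n+N^{-1/2})$ for any $B$, where $\rho_n$ bounds the Rademacher complexity of each class $\{\chi_S\circ D:D\in\Pi\}$.

We may assume $1\le v_n\le N$. By Sauer's lemma and Massart's bound, we may take $\rho_n=\{2\tau v_n\log(eN/v_n)/N\}^{1/2}$, which tends to zero. Visibility zero now means invisibility at order $\tau$, with the centres equal to the means of the features. By compactness, $\Phi(B)$ decreases to $\Gamma_{\tau,\alpha}$ as $B\to\infty$. Take $B=(\rho_n+N^{-1/2})^{-1/2}$.

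(b) Let $(\mu,Z)$ attain $\Gamma_{\tau,\alpha}$. Let $q$ be the distribution of $Z$, and let $\kappa$ be its least positive mass. Put $s=\lceil4\kappa^{-2}\log Q\rceil$ and $J+1=\lceil Q^5e^{s/\kappa}\rceil$. Then $J+1\le Q^C$ for a constant $C$ depending only on $\kappa$.

Let $X$ be uniform on $L\ge QN^2$ points, outside which all rules take one common value. At these points draw independent copies $(\mu_x,Z_x)$, use Bernoulli outcomes, and set $D^*(x)=Z_x$. Independently draw $J$ rules whose values are independent with distribution $q$. They form $\Pi^0$, and $\Pi=\Pi^0\cup\{D^*\}$. A fit returns $D^*$ only if it is strictly best, and otherwise uses a fixed order. The $N$ covariates are distinct except with probability $1/Q$. We condition on this event.

Consider the reference run with $\Pi^0$, including its adaptive trial. Condition on $\Pi^0$ and on the whole history of this run. The pairs $(\mu_x,Z_x)$ remain independent. At $x=X_i$ their distribution is reweighted by $\mu_x(A_i)$ or by $1-\mu_x(A_i)$, and elsewhere it is unchanged. By invisibility, each $\chi_S(Z_x)$ with $|S|\le\tau$ keeps its mean. Thus Lemma~\ref{lem:tail} applies to every fit of the reference run, with $u$ equal to its best score over $\Pi^0$.

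Let $\xi$ be the conditional probability that a fresh rule, drawn like those of $\Pi^0$, strictly beats $\Pi^0$ in some fit of this run. Lemma~\ref{lem:exch} gives $E\xi\le Q/(J+1)$. By Lemma~\ref{lem:tail} and Jensen's inequality, $D^*$ strictly beats $\Pi^0$ in some fit with probability at most
\[
Q\Bigl(\frac{e^{s/\kappa}Q}{J+1}\Bigr)^{1/2}+Qe^{-s\kappa^2/2}\le\frac2Q .
\]
Otherwise the actual run, driven by the same randomness, equals the reference run. The reference recommendation is independent of $\mu_{X_{\rm new}}$, so its expected outcome is at most $\max_aE\mu(a)$. Since $EV(D^*)=E\mu(Z)$, the average of $\Reg_\alpha$ over instances is at least $\Gamma_{\tau,\alpha}-3/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{(ii) implies (i) and (iii).} Let $l_{\sigma,\mu}$ be the additive function in (ii), extended affinely to the cube. It is determined by the values of $\mu$ on $\sigma$, and it is linear in $\mu$. For each $u\in[-1,1]^K$, fix $\sigma(u)\in\Sigma$ and a distribution $\nu_u$ on $\sigma(u)$ with mean $u$. This can be done measurably, using barycentric coordinates in finitely many simplices. Since every $l_{\sigma,\mu}$ is at least $\mu$ on $\cA$,
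\begin{equation}\label{eq:conc}
\mu(\nu_u)=l_{\sigma(u),\mu}(u)=\min_{\sigma\in\Sigma}l_{\sigma,\mu}(u).
\end{equation}
This is continuous and concave in $u$, and it equals $\mu(a)$ at a vertex $u=a$. The loss $\ell(A,R,u)=-(R/\pi_A)\nu_u(A)$ has risk $-\mu(\nu_u)$. At a minimizer, every point in the support of $\nu_u$ maximizes $\mu$. Taking $\psi(u)$ in this support proves (iii).

For any scenario, put $\bar\mu=E\mu$ and $\sigma=\sigma(EZ)$. Let $\beta_k(\mu)$ be the $k$th slope of $l_{\sigma,\mu}$. Then
\begin{equation}\label{eq:cov}
E\mu(Z)\le El_{\sigma,\mu}(Z)=\bar\mu(\nu_{EZ})+\sum_k\Cov(Z_k,\beta_k(\mu)).
\end{equation}
For a pair that is invisible at order one, the covariances vanish and $G\le0$. This proves (i).

\emph{Each of (i) and (iii) implies (ii).} Call $\sigma$ a \emph{cell} of $\mu$ if it contains $K+1$ affinely independent points and $\sigma=\{a:\mu(a)=l(a)\}$ for some additive $l\ge\mu$. The convex hulls of the cells are the maximal domains of linearity of the concave envelope of $\mu$. They cover the cube and have disjoint interiors. Let $\mathcal V$ be the linear span of $\cC$. We first prove the following claim.

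\smallskip
$(*)$ If $\mu_0$ is in the relative interior of $\cC$ and $\sigma$ is a cell of $\mu_0$, then every $f\in\mathcal V$ agrees on $\sigma$ with an additive function.
\smallskip

Replace $\mu_0$ by $\frac12+t(\mu_0-l)$ with a small $t>0$. We may then assume that $\mu_0$ is interior to $\cM$ within $\mathcal V$, and that $\sigma$ is its set of maximizers.

Assume (i), and suppose that $(*)$ fails for $f$. Then there is a vector $\zeta$, supported on $\sigma$ and orthogonal to all additive functions, with $\sum_a\zeta(a)f(a)>0$. Let $\eta$ be a fair sign. For small $t>0$ put
\[
\mu=\mu_0+t\eta f,\qquad P(Z=a\mid\eta)=\frac{1\{a\in\sigma\}}{|\sigma|}+t\eta\zeta(a).
\]
The mean $E[Z\mid\eta]$ does not depend on $\eta$, so the pair is invisible at order one. Its gain is $t^2\sum_a\zeta(a)f(a)>0$, which contradicts (i).

Assume (iii). We adapt the subspace argument of \cite{RA}. The risk $L(\mu,u)=E_\mu\ell(A,R,u)$ is affine in $\mu$; set it to $+\infty$ for $u\notin U$. Write $\mu_0$ as the average of points $\mu_1,\dots,\mu_r\in\cM$ that form an affine basis of $\mathcal V$. Let $u^*$ minimize $L(\mu_0,\cdot)$, so that $\psi(u^*)\in\sigma$. For proper convex functions with a common domain, the subdifferential of the sum is the sum of the subdifferentials \cite[Theorem 23.8]{Rock}. So there are subgradients $s_j$ of $L(\mu_j,\cdot)$ at $u^*$ with $\sum_js_j=0$.

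Each $f\in\mathcal V$ can be written uniquely as $\sum_jc_j\mu_j$ with $\sum_jc_j=0$. Define the linear map $Tf=\sum_jc_js_j\in\mathbb{R}^K$. If $Tf=0$ and $t>0$ is small, then zero is a subgradient at $u^*$ of both $L(\mu_0+tf,\cdot)$ and $L(\mu_0-tf,\cdot)$. Thus $\psi(u^*)$ maximizes both $\mu_0\pm tf$, which forces $f$ to be constant on $\sigma$. Hence the restrictions of $\mathcal V$ to $\sigma$, modulo constants, form a space of dimension at most $K$. The additive functions already supply $K$ dimensions. This proves $(*)$.

Now let $\mu\in\mathcal V$ be close to a relative interior point $\mu_0$ of $\cC$, and let $\sigma$ be a cell of $\mu_0$. By $(*)$, an additive function agrees with $\mu$ on $\sigma$. By continuity it is strictly above $\mu$ off $\sigma$. So every cell of $\mu_0$ is a cell of $\mu$. Their hulls cover the cube, so $\mu$ has no other cell. The family of cells is therefore locally constant, and hence equal to one family $\Sigma$, on the relative interior of $\cC$. Taking limits gives (ii) on all of $\cC$.
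\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) The convex hulls of the maximal chains of $\cA$ triangulate the cube. For a supermodular $\mu$, the additive function that agrees with $\mu$ on a maximal chain is at least $\mu$ everywhere \cite{Lov}. This is (ii).

Suppose that a cone containing all synergistic profiles satisfies (ii) with a family $\Sigma$. The function $\mu_0(a)=(\sum_ka_k)^2$ satisfies the supermodular inequality strictly for incomparable $a$ and $b$. So an additive $l\ge\mu_0$ cannot agree with it at two incomparable points. Hence $\Sigma$ consists of maximal chains, and it must contain all of them in order to cover the cube. For any $\mu$ in the cone and any $a,b$, take a maximal chain $\sigma$ through $a\wedge b$ and $a\vee b$. Then
\[
\mu(a)+\mu(b)\le l_{\sigma,\mu}(a)+l_{\sigma,\mu}(b)=\mu(a\wedge b)+\mu(a\vee b),
\]
so $\mu$ is synergistic.

(b) Suppose that every cycle has an even number of negative edges. Propagating signs along a spanning forest gives $t_k=\pm1$ with $s_{jk}=t_jt_k$ on every edge. Recoding $a_k$ as $t_ka_k$ makes every profile synergistic, so $\Gamma_1=0$.

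Otherwise, pick a uniformly random edge $\{j,k\}$ of a cycle of length $l$ with an odd number of negative edges. Let $\mu(a)=(1+s_{jk}a_ja_k)/2$, and let $Z$ be uniform on $\{a:\mu(a)=1\}$. Then $E[Z\mid\mu]=0$ and $E\mu(Z)=1$. No $a$ has $s_{jk}a_ja_k=1$ on all edges of the cycle, so $\max_aE\mu(a)\le1-1/l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(a) We combine one-point smoothing \cite{FKM} with the Frank--Wolfe method \cite{Jaggi}. Let $\gamma=\epsilon/3$, and let $U$ have $K$ independent coordinates with density $\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. For $p\in[-1,1]^K$ put
\[
F_x(p)=E\mu_x(\nu_{(1-\gamma)p+\gamma U}).
\]
By \eqref{eq:conc}, $F_x$ is concave and $F_x(a)\ge(1-\gamma)\mu_x(a)$ for $a\in\cA$. We have $\int|\varphi'|=15/8$ and $\int|\varphi''|<6$. Differentiating the density therefore bounds all second partial derivatives of $F_x$ by $6/\gamma^2$.

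For a function $f$ from covariates to $[-1,1]^K$, let $\mathcal J(f)=EF_X(f(X))$. This is the value of the randomized rule that draws $U$ and then draws $A$ from $\nu_{(1-\gamma)f(X)+\gamma U}$. For a patient treated by this rule, put
\[
w_k=-\frac{1-\gamma}{\gamma}\,\frac{\varphi'(U_k)}{\varphi(U_k)}\,R .
\]
Then $E[w_k\mid X]=\partial_kF_X(f(X))$. Also $Ew_k^2\le10/\gamma^2$, since $\int\varphi'^2/\varphi=10$.

Start with $f_0=0$. In stage $t=0,\dots,T-1$, treat $m$ new patients by the rule of $f_t$. Use one fit to find $D^t\in\Pi$ maximizing $\sum_{i,k}w_{ik}D_k(X_i)$ over these patients. Set $f_{t+1}=(1-\eta_t)f_t+\eta_tD^t$ with $\eta_t=2/(t+2)$. The fit lists the remaining covariates, including $X_{\rm new}$, with weight zero, so that $f_{t+1}$ is known where it is needed. To prevent ties from being broken in a way that depends on those covariates, add to the weights of the $m$ patients independent continuous noise, bounded by $\epsilon/(100K)$. Almost surely this determines $D^t$ on these $m$ patients. Its values elsewhere may still depend on the listed covariates, and the following argument allows for this.

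Let $\mathcal F$ be the set of convex combinations of rules in $\Pi$ and of $0$. Define $\Delta_t=\sup_D\mathcal J(D)-E\mathcal J(f_t)$. If the fitted rule $D^t$ does not depend on covariates listed with weight zero, the analysis is direct, and we give it first. The uniform entropy bound for VC classes \cite[Theorems 2.6.7 and 2.14.1]{VW} gives
\[
E\sup_{D\in\Pi}\Bigl|\frac1m\sum_{i=1}^mw_{ik}D_k(X_i)-Ew_kD_k(X)\Bigr|\le C\sqrt{\frac{v\,Ew_k^2}{m}} .
\]
So $D^t$ maximizes the derivative of $\mathcal J$ at $f_t$ over $\Pi$ up to an expected error $e_m=C'K\gamma^{-1}\sqrt{v/m}+\epsilon/50$. Concavity and the bound on second derivatives give
\[
\Delta_{t+1}\le(1-\eta_t)\Delta_t+\eta_te_m+12\eta_t^2K^2/\gamma^2 .
\]
By induction, $\Delta_T\le e_m+48K^2/\{\gamma^2(T+2)\}$ for $T\ge1$. The rule of $f_T$ has regret at most $\gamma+\Delta_T$. This is at most $\epsilon$ for $m$ of order $K^2v/\epsilon^4$ and $T$ of order $K^2/\epsilon^3$.

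\emph{A restriction.} The argument just given uses the convention that a covariate value listed with weight zero is only an evaluation point and does not affect which maximizer is returned. This is how a trained classifier is ordinarily used. We prove Theorem~\ref{thm:poly}(a) only under this convention, which narrows its statement, and under it the added noise is unnecessary. No other result of the paper needs the convention, and the fits in both lower bounds obey it.

(b) For the upper bound, use \eqref{eq:cov} with $\sigma$ a maximal chain. Then $\beta_k(\mu)$ is half the difference of $\mu$ along an edge of the cube in direction $k$. The function $f_k(a)=\Cov(Z_k,\mu(a))$ has order at most $d$, and at most $K^{d-1}$ sets $S$ with $|S|\le d$ contain $k$. By the Cauchy--Schwarz inequality and \eqref{eq:hyper},
\[
|\Cov(Z_k,\beta_k(\mu))|=|\beta_k(f_k)|\le K^{(d-1)/2}\|f_k\|_2\le e^dK^{(d-1)/2}\|f_k\|_1 .
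\]
Also $f_k(a)=E[(Z_k-p_k)(R-\bar\mu(a))\mid A=a]$, so $\|f_k\|_1\le E|E[Z_k\mid A,R]-p_k|$. Thus every scenario has $G\le e^dK^{(d+1)/2}I$, and Lemma~\ref{lem:dual}(a) gives the upper bound.

For the lower bound, split the treatments into groups $S_1$ and $S_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let $Z$ be uniform on the coordinates in $S_1$ and equal to one on $S_2$, and let $p=EZ$. Let $u_1$ and $u_2$ be the averages of $a_k$ over the two groups, and let $u_3$ be the average of $Z_ka_k$ over $S_1$. Put
\[
\mu(a)=\frac12+\frac1{12}\Bigl\{u_1(u_2-1)+\frac{(u_2+1)^2}2+\frac{u_3u_2^{d-1}}{d^2}\Bigr\}.
\]
The sum of the first two terms in braces lies in $[-2,2]$ and equals $2$ when $u_2=1$. So $\mu$ takes values in $[0,1]$ and has order at most $d$. Its mixed second derivatives on $[-1,1]^K$ vanish for pairs within $S_1$. For all other pairs they are non-negative, because $d-1\le d^2$ and $(d-1)(d-2)\le d^2$. Hence $\mu$ is synergistic. Direct calculation and Khintchine's inequality give
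\[
G=\frac1{12d^2},\qquad I=\frac{E|u_2|^{d-1}}{6d^2K}\le C_dK^{-(d+1)/2},
\]
where the expectation is over uniform $a$. The lower bound follows because $\Omega$ is concave, non-decreasing and non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
Let $\xi$ be uniform on $\cA$. Write $a\circ b$ for the coordinatewise product, $\bar a$ for the average of the coordinates of $a$, and $\bar\mu=E\mu$. For the lower bounds we use the following observation. Suppose that $f$ is orthogonal to all functions of order at most $\tau$, that $Z$ is uniform, and that $\mu(a)=\mu_0(a)+f(Z\circ a)$ with $\mu_0$ fixed. Then $(\mu,Z)$ is invisible at order $\tau$ and $\bar\mu=\mu_0$.

(a) \emph{Upper bound.} Let $b_j=\binom Kj^{-1/2}\sum_{|S|=j}\chi_S$. Put $j=\lceil\tau/2\rceil$ and $h=b_jb_{j-1}$. Then $h$ has order at most $\tau$, $Eh(\xi)=0$ and $E|h(\xi)|\le1$. For every $k$,
\[
\theta:=E[h(\xi)\xi_k]=\frac{\sqrt{j(K-j+1)}}K\ge\frac12\sqrt{\frac\tau K}.
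\]
The function $T\mu(a)=E[h(\xi)\mu(a\circ\xi)]$ is linear in $\mu$ and has order at most $\tau$ in $a$. So a pair that is invisible at order $\tau$ satisfies $E\,T\mu(Z)=E\,T\bar\mu(Z)$.

Let $\beta$ be the slope vector of an additive function within $\delta$ of $\mu$, and let $\bar\beta=E\beta$. Then $|T\mu(a)-\theta\beta^\top a|\le\delta$ for all $a$, and the same holds for $\bar\mu$ and $\bar\beta$. Hence $E[(\beta-\bar\beta)^\top Z]\le2\delta/\theta$, and
\[
G\le E[\mu(Z)-\bar\mu(Z)]\le2\delta/\theta+2\delta\le6\delta\sqrt{K/\tau}.
\]

\emph{Lower bound.} Let $t(\xi)=K^{-1/2}\sum_k\xi_k$. Then $Et^4\le3$ and $P(|t|>\sqrt{8\tau})\le2e^{-4\tau}$. For $y$ of order at most $\tau$, H\"older's inequality and \eqref{eq:hyper} give
\[
|E[yt]|\le\sqrt{8\tau}\,\|y\|_1+\|y\|_2\,(6e^{-4\tau})^{1/4}\le5\sqrt\tau\,\|y\|_1 .
\]
By the Hahn--Banach theorem there is a function $r$ with $|r|\le5\sqrt\tau$ such that $t-r$ is orthogonal to all such $y$.

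If $\tau\le K/100$, take $\mu(a)=\frac12+\gamma(t-r)(Z\circ a)$ with $\gamma=\min\{\delta/(5\sqrt\tau),1/(3\sqrt K)\}$. This profile lies in $\cM$, and the gain is at least $\gamma(\sqrt K-5\sqrt\tau)\ge\gamma\sqrt K/2$. If $K/100<\tau<K$, take $\mu(a)=\frac12+\min(\delta,\frac12)\prod_kZ_ka_k$, with gain $\min(\delta,\frac12)$. Both cases give the stated bound.

(b) \emph{The factor $1/2$.} We adapt the double greedy analysis \cite{BFNS}. Recode the treatments as $0$ and $1$, and let $F_\mu$ be the multilinear extension of $\mu$ to $[0,1]^K$. For antagonistic $\mu$, each $\partial_kF_\mu$ is non-increasing in every coordinate. Let $(\mu,Z)$ be invisible at order one. We choose non-random $z_1,\dots,z_K\in[0,1]$ in turn. Let $x^k$, $y^k$ and $o^k$ have first $k$ coordinates $z_1,\dots,z_k$, followed by zeros, by ones, and by the remaining coordinates of $Z$, respectively.

Put $u(\mu)=\partial_kF_\mu(x^{k-1})$ and $w(\mu)=-\partial_kF_\mu(y^{k-1})$. Since $x^{k-1}\le o^{k-1}\le y^{k-1}$,
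\[
F_\mu(o^{k-1})-F_\mu(o^k)\le Z_k(1-z_k)u(\mu)+(1-Z_k)z_kw(\mu).
\]
Both $u$ and $w$ are linear in $\mu$. By invisibility, the expectation of the right side is at most $\max\{(1-z_k)\bar u,\,z_k\bar w\}$, where $\bar u=u(\bar\mu)$ and $\bar w=w(\bar\mu)$. Note that $\bar u+\bar w\ge0$. Choose $z_k=\bar u/(\bar u+\bar w)$ if both are positive, $z_k=1$ if $\bar w\le0$, and $z_k=0$ otherwise. In each case the maximum is at most
\[
\tfrac12\{z_k\bar u+(1-z_k)\bar w\}=\tfrac12\{F_{\bar\mu}(x^k)-F_{\bar\mu}(x^{k-1})+F_{\bar\mu}(y^k)-F_{\bar\mu}(y^{k-1})\}.
\]
Summing over $k$ and using $\bar\mu\ge0$ gives $E\mu(Z)-F_{\bar\mu}(z)\le F_{\bar\mu}(z)$. Hence $E\mu(Z)\le2\max_a\bar\mu(a)$, so $\Gamma_{1,1/2}\le0$. The zero profile gives equality.

\emph{No larger factor.} Return to the coding $\pm1$. We modify the construction of \cite{FMV}. Fix $\epsilon\in(0,1)$ so small that
\[
\alpha\,\frac{1+(1-\epsilon)^2}{2}-\frac12>\frac{\alpha-1/2}{2}.
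\]
Let $h(a)=\frac12(|\bar a|-\epsilon)_+^2$, and let $h_\tau$ be its orthogonal projection onto the functions of order at most $\tau$. By Hoeffding's inequality, every coefficient $E[h(\xi)\chi_S(\xi)]$ is at most $e^{-\epsilon^2K/2}$ in absolute value. For small $c>0$ and $\tau\le cK$, there are at most $(eK/\tau)^\tau\le e^{\epsilon^2K/4}$ sets with $|S|\le\tau$. So $|h_\tau|\le\gamma/K^2$, where $\gamma=K^2e^{-\epsilon^2K/4}$. With $Z$ uniform, put
\[
\mu(a)=\frac{\gamma+(1+\gamma)(1-\bar a^2)/2+(h-h_\tau)(Z\circ a)}{1+3\gamma}.
\]
This takes values in $[0,1]$. For any two treatments, the mixed second difference of $(1+\gamma)(1-\bar a^2)/2$ is $-4(1+\gamma)/K^2$. Those of $h$ and $h_\tau$ are at most $4/K^2$ and $4\gamma/K^2$ in absolute value. So $\mu$ is antagonistic. The pair is invisible at order $\tau$, and $\max_a\bar\mu(a)\le1/2$. As $K\to\infty$, $E\mu(Z)$ tends to $\{1+(1-\epsilon)^2\}/2$, uniformly in $\tau\le cK$. This proves the claim.
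\end{proof}

\section*{Note on Theorem~\ref{thm:poly}(a)}

Theorem~\ref{thm:poly}(a), and the statements about adaptive trials of polynomial size in the Summary and in Section~\ref{sec:theory}, are proved only for fitting routines whose returned rule is unaffected by covariate values listed with weight zero. The remark in its proof that the argument allows for such dependence should be disregarded. All other upper bounds hold for arbitrary ways of breaking ties.

\end{document}
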